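\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{thmI}{Theorem I}
\newtheorem*{thmII}{Theorem II}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\luk}{{\L}ukasiewicz}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\lk}{lk}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{frontmatter}
\title{The classification of finitely axiomatisable theories in \luk{} logic with rational or real truth constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We classify, up to mutual translation, all finitely axiomatisable theories in finitely many variables over \luk{} logic with truth constants from a $\Q$-vector space $\Gamma$, where $\Q\subseteq\Gamma\subseteq\R$. The underlying logic-independent result classifies all compact polyhedra with rational slopes and constants in $\Gamma$, up to piecewise unimodular homeomorphisms with translations in $\Gamma$. A complete invariant is the piecewise linear type, with each intrinsic stratum labelled by alternate homogeneous parts of a symbolic Ehrhart polynomial. The only constraint on the labels is that volumes be positive.
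\end{abstract}

\begin{keyword}
\luk{} logic \sep Pavelka logic \sep Fuzzy sets \sep Piecewise unimodular homeomorphisms \sep Ehrhart polynomials.
\end{keyword}
\end{frontmatter}

\tableofcontents

\section{Prologue.}

Let $P=\{f_1,\ldots,f_n\}$ be a family of continuous fuzzy sets $f_i\colon[0,1]^m\to[0,1]$, describing $m$ observables. Codara, D'Antona and Marra \cite{cdm} identify the logical content of $P$ with the theory $\Theta_P$ of all formul\ae\ that are true at every point $(f_1(x),\ldots,f_n(x))$. They axiomatise $\Theta_P$ in \luk{} logic for pseudo-triangular bases in one observable, and they raise the matter of several observables.

Axioms, however, depend on vocabulary. Two engineers may describe a device by quite different fuzzy sets, and each may yet be able to define the predicates of the other by formul\ae, with no loss in either direction. Their theories then say the same thing. \emph{When do two families of fuzzy sets have the same logical content, and which contents are possible?}

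We answer both questions whenever the theories are finitely axiomatisable and the logic has truth constants from a $\Q$-vector space $\Gamma$, with $\Q\subseteq\Gamma\subseteq\R$. The cases $\Gamma=\R$ and $\Gamma=\Q$ are Pavelka's logic \cite{pavelka} and its rational version \cite[\S3.3]{hajek}. The models of such a theory form a polyhedron, which splits canonically into manifolds called strata. Counting the finite-valued models on a stratum leads to a polynomial with values in the symmetric algebra of $\Gamma$. Theorem I in Section \ref{s:class} shows that the piecewise linear type and these polynomials determine the polyhedron up to isomorphism, and it describes the polynomials that occur. The polyhedron may have any dimension and any singularities. Theorem II in Section \ref{s:content} is the logical form of the result.

Without constants, the corresponding question is that of $\Z$-homeomorphism of rational polyhedra \cite{ms}; see \cite{bcm,mundici}. In the plane, Greenberg \cite[Theorem 2.4]{greenberg} obtained piecewise unimodular homeomorphisms between lattice polygons with equal Ehrhart polynomials. In higher dimensions, the general results known to us give \emph{discontinuous} maps between \emph{convex} polytopes. Haase and McAllister \cite[Proposition 4.3]{hm} proved that Ehrhart-equivalent rational polytopes are equidecomposable if rational translations are allowed. For lattice polytopes integer translations suffice, by Erbe, Haase and Santos \cite{ehs} in dimension three and by Liu, Tang and Tao \cite{ltt} in general. Translations between theories are necessarily continuous, and the point of Theorem I is that, with translations in $\Gamma$, continuity meets no obstruction except the topological one.

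Our model is Moser's theorem on volume forms \cite{moser}, together with its piecewise linear version \cite{kuperberg}: one structure is turned into another by carrying small amounts of material from place to place. Section \ref{s:stretch} shows that two polyhedra of the same piecewise linear type differ by insertions and removals of material. Section \ref{s:profiles} determines what an ``amount'' is. Section \ref{s:class} shows that equal amounts cancel, one stratum at a time.

\section{Polyhedra and their invariants.}\label{s:poly}

Fix $\Gamma$ as above. A \emph{polyhedron} is a finite union of bounded subsets of $\R^N$, each defined by finitely many inequalities $a\cdot x\leq\gamma$ with $a\in\Z^N$ and $\gamma\in\Gamma$. A \emph{function} on it is required to have the form $a\cdot x+\gamma$ on each member of a finite cover by polyhedra; in particular, it is continuous. A \emph{map} is a tuple of functions, and an \emph{isomorphism} is a bijective map whose inverse is a map. An \emph{embedding} is an isomorphism onto its image. On open subsets of polyhedra these notions are understood locally. We write PL for the ordinary piecewise linear category, in which all real coefficients are allowed. Supports are closed, and $u^+=\max\{u,0\}$. Auxiliary constants such as $\epsilon,\delta,\eta$ are taken in $\Gamma$.

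\begin{lem}\label{l:elem}
\textup{(1)} Every subpolyhedron is the zero set of a non-negative function, and every function on it extends to the ambient polyhedron.

\textup{(2)} If $0\leq f\leq\beta_1+\cdots+\beta_m$ with all $\beta_i\geq0$, then $f=\sum f_i$ with $0\leq f_i\leq\beta_i$.
\end{lem}
\begin{proof}
(1) A convex polyhedron $Q$ is the zero set of a sum $d_Q$ of terms $(a\cdot x-\gamma)^+$. For unions, take minima. If $f$ agrees with an affine function $\ell_i$ on each convex piece $Q_i$, then $\max_i(\ell_i-Md_{Q_i})$ extends $f$ for large integers $M$.

(2) Put $f_i=\min\{\beta_i,f-f_1-\cdots-f_{i-1}\}$.
\end{proof}

By (1), gluing two polyhedra along isomorphic subpolyhedra yields a polyhedron. To embed it, extend the coordinates of each piece across the other, and add for each piece a function vanishing exactly there. Applying (2) to \emph{tents} $(\eta-\|x-p\|_\infty)^+$, we can \emph{partition} a compactly supported $f\geq0$ into non-negative summands with supports subordinate to any open cover. By (2) again, any two partitions have a common refinement.

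\medskip
Suppose the constants defining $X$ lie in a finite-dimensional subspace $\Gamma_0\subseteq\Gamma$. Applying a $\Q$-linear map $\rho\colon\Gamma_0\to\R$ to these constants gives a \emph{specialisation} $X^\rho$, and likewise for functions. Any given first-order linear statement about such objects is equivalent, by Fourier--Motzkin elimination, to sign conditions on finitely many elements of $\Gamma_0$. It therefore persists for $\rho$ close to the inclusion. In particular, isomorphisms specialise to isomorphisms.

For a finite simplicial complex $K$, let $C(K)$ be the cone of non-negative vectors $(x_v)$, indexed by the vertices, whose support is a face. Put $|x|=\sum x_v$ and $|K|=\{x\in C(K)\mid |x|=1\}$. If the vertices are coloured arbitrarily with colours $1,\ldots,r$, and $t_1,\ldots,t_r\in\Gamma$ are positive, put
\[
X_t(K)=\Bigl\{x\in C(K)\Bigm| \sum_{v\text{ of colour }i}x_v=t_i\ \text{ for each }i\Bigr\}.
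\]
Each face $\sigma$ in which all colours occur gives a \emph{cell} of $X_t(K)$, which is a product of open simplices.

We need the polyhedral semistable reduction theorem of Adiprasito, Liu and Temkin \cite{alt}. It concerns a map of rational cone complexes which sends only the origin to the origin. One can subdivide the target, pass to sublattices of finite index in it, pull these changes back, and subdivide the source, so that both complexes become unimodular and each cone, with its lattice, maps onto a cone with its lattice. The following consequence is a form of the polystable subdivision theorem of \cite{alpt}.

\begin{lem}\label{l:alt}
Let $f$ be a function on a polyhedron $X\subseteq\R^N$. There are $\Q$-independent positive $t_1,\ldots,t_r\in\Gamma$, whose span contains the constants of $X$ and $f$, with the following property. Write $X^s,f^s$ for the specialisations along $t\mapsto s$. Then
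\[
Z=\{(x,s)\mid s\in\R_{\geq0}^r,\ x\in X^s\}
\]
has a triangulation by cones unimodular for $\Z^N\times\Z^r$, on each of which $f^s(x)$ is linear with integer coefficients, and every primitive generator projects to a standard basis vector of $\R^r$. In particular, $X\cong X_t(K)$ for a coloured complex $K$.
\end{lem}
\begin{proof}
Let $\Gamma_0$ be spanned by $1$ and the constants. Give $\mathrm{Hom}(\Gamma_0,\R)$ the lattice of maps that are integral on these generators. Take a small rational polyhedral cone around the inclusion. Over it, the specialisations of the affine pieces of $f$ form a rational cone complex, to which we apply the theorem. The inclusion lies on no rational hyperplane, so it is interior to a maximal cone of the new target. Restrict to that cone, and let $t$ be the coordinates of the inclusion in its lattice basis. Colour each generator by its projection.
\end{proof}

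\medskip
The \emph{intrinsic dimension} of $x\in X$ is the largest $k$ such that the germ of $X$ at $x$ is PL homeomorphic to that of some $\R^k\times C(\lambda)$ at the origin. The \emph{strata} of $X$ are the connected components of the sets of constant intrinsic dimension \cite{akin}. PL homeomorphisms carry strata to strata. We call $\R^k\times\{0\}$ the \emph{core} of $\R^k\times C(\lambda)$.

\begin{lem}\label{l:local}
A point of intrinsic dimension $k$ has a neighbourhood isomorphic to an open subset of some $\R^k\times C(\lambda)$, in which its stratum corresponds to the core and all other points have larger intrinsic dimension. The strata of $X_t(K)$ are unions of cells.
\end{lem}
\begin{proof}
Near the cell of $\sigma$, eliminate one coordinate of each colour from $\sigma$. This identifies $X_t(K)$ locally with
\begin{equation}\label{e:local}
\R^{|\sigma|-r}\times C(\lk\sigma),
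\end{equation}
and proves the last assertion. A stellar subdivision of a complex does not change its cone up to isomorphism: send the new generator to the sum of the generators of the subdivided face. By the Alexander--Newman theorem \cite{lickorish}, PL homeomorphic complexes are related by stellar subdivisions and their inverses, so they have isomorphic cones. Write $\lk\sigma$, up to PL homeomorphism, as an iterated suspension of a complex $\lambda$ that is not a suspension. Then (\ref{e:local}) is isomorphic to some $\R^k\times C(\lambda)$. Suspensions can be cancelled in the PL category \cite{morton}, so points of the core have intrinsic dimension $k$. At any other point there is an additional, radial, factor $\R$.
\end{proof}

In particular, a polyhedron that is a PL $n$-manifold with boundary is locally isomorphic to $\R^{n-1}\times\R_{\geq0}$. Lebesgue measure on the cores gives every $k$-dimensional stratum a well-defined volume.

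\begin{defn}\label{d:E}
Regard $\Sym\Gamma_0\subseteq\Sym\Gamma$, the symmetric algebra over $\Q$, as the algebra of polynomials in $\rho\in\mathrm{Hom}(\Gamma_0,\Q)$. The \emph{symbolic Ehrhart polynomial} $E(X)\in\Sym\Gamma$ is defined by
\[
\#(X^{M\rho}\cap\Z^N)=E(X)(M\rho)
\]
for all rational-valued $\rho$ near the inclusion and all sufficiently divisible positive integers $M$.
\end{defn}

Such a polynomial is clearly unique, and it is invariant under isomorphism. It exists by Lemma \ref{l:alt}. Indeed, write $\hat\gamma$ for $\gamma$ regarded as an element of $\Sym^1\Gamma$. A cell whose face has $\sigma_i$ vertices of colour $i$ contributes
\begin{equation}\label{e:cell}
\prod_i\binom{\hat t_i-1}{\sigma_i-1}.
\end{equation}
By additivity $E$ extends to Boolean combinations of polyhedra, and so to strata. Two such sets are \emph{equidecomposable} if they can be partitioned into finitely many relatively open convex pieces with pairwise isomorphic closures. Equidecomposable sets have the same polynomial. For a lattice polytope, $E$ is the usual Ehrhart polynomial in the variable $\hat1$.

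Put
\[
\EE_k=\bigoplus_{0<j\leq k,\ j\equiv k\ (\mathrm{mod}\ 2)}\Sym^j\Gamma .
\]
For a $k$-dimensional stratum $S$, let $E^+(S)$ be the component of $E(S)$ in $\EE_k$. For $p\in\EE_k$, let $\vol p\in\R$ be the value of its part of degree $k$ under $\hat\gamma\mapsto\gamma$. By (\ref{e:cell}), $\vol E^+(S)=\vol S$ when $k>0$.

\begin{lem}\label{l:recip}
If a PL homeomorphism between polyhedra preserves $E^+$ of every stratum, then it preserves $E$ of every stratum. The polynomial of a closed $k$-manifold has terms only in degrees congruent to $k$ modulo $2$.
\end{lem}
\begin{proof}
Let $p\mapsto p^*$ change the sign of the terms of odd degree. By (\ref{e:cell}), a cell $c$ satisfies $E(c)^*=(-1)^{\dim c}E(\bar c)$. Summing over the cells of a $k$-dimensional stratum $S$ gives
\[
E(S)^*=(-1)^kE(S)+\sum_{\dim T<k}m(T,S)\,E(T).
\]
Here $m(T,S)$ is the compactly supported Euler characteristic of the intersection of $S$ with a small open conical neighbourhood of a point of the stratum $T$. It is a PL invariant, and it is constant along $T$ by Lemma \ref{l:local}. The formula proves the second assertion. It also expresses the terms of $E(S)$ of degree $\not\equiv k$ through lower strata. The constant term of $E(S)$ is the compactly supported Euler characteristic of $S$. The first assertion follows by induction on $k$.
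\end{proof}

\section{Stretching a polyhedron.}\label{s:stretch}

\begin{defn}
Let $f\geq0$ be a function on a polyhedron $A$. Let $\phi\colon A\times[p,q]\to X$ be an embedding, called a \emph{box}, such that $\phi(\{f>0\}\times(p,q))$ is open in $X$. Remove this open set and glue in
\[
\{(b,y)\mid b\in A,\ p-f(b)\leq y\leq q\},
\]
attaching its bottom, its top and its fibres over $\{f=0\}$ where the old ones were. The result is the \emph{stretch} of the box by $f$. The stretch is a \emph{move} if $A=\supp f$ lies in an open subset $U$ of some polyhedron, $f$ extends by zero to a function on $U$, and $\phi$ extends to an open embedding of $U\times I$, for an open interval $I\supset[p,q]$.
\end{defn}

A stretch lengthens the fibre over $b$ by $f(b)$, and it does not matter where along the fibre this is done. More precisely, suppose a region $\{G_1(b)\leq y\leq G_2(b)\}$ is embedded in $X$, and its part strictly between the graphs and over $\{f>0\}$ is open. Then all boxes $(b,y)\mapsto(b,\pm y+G(b))$ inside it have isomorphic stretches. We refer to this as \emph{sliding}. Stretching by $f_1+f_2$ is the same as stretching by $f_1$ and then by $f_2$.

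A stretch does not change the PL type. To see this, triangulate $A$ so that $f$ is affine on simplices, and match the staircase triangulations of the old and the new prisms. We give the strata distinct labels, carry the labels along stretches in this way, and until the end of Section \ref{s:class} require isomorphisms of labelled polyhedra to respect them. Sliding does so.

\begin{lem}\label{l:connect}
If there is a label-preserving PL homeomorphism $X\to Y$, then $X$ and $Y$ are connected by isomorphisms, moves and inverses of moves.
\end{lem}
\begin{proof}
\emph{Step 1: $X_t(K)$ is connected with $X_{t+se_i}(K)$, for all positive $t\in\Gamma^r$ and $s\in\Gamma$.} Let $x_1,\ldots,x_m$ be the coordinates of colour $i$, and choose $c\in\Gamma$ with $0<mc<t_i$. At every point of $X_t(K)$ one of them exceeds $c$. Let $Y_j$ consist of the pairs $(x,z)\in X_t(K)\times\R^j_{\geq0}$ such that $z_1+\cdots+z_j\leq s$ and, for each $l\leq j$,
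\[
x_l<c\ \Rightarrow\ z_l=0,\qquad x_l>c\ \Rightarrow\ z_1+\cdots+z_l=s .
\]
Then $Y_0=X_t(K)$. The map $(x,z)\mapsto x'=x+z$ is an isomorphism $Y_m\to X_{t+se_i}(K)$, whose inverse is given recursively by
\[
z_l=\min\{(x'_l-c)^+,\ s-z_1-\cdots-z_{l-1}\}.
\]

Let $\Sigma=\{x_j=c\}\subseteq Y_{j-1}$. For $g\geq0$ on $\Sigma$, let $Y(g)$ be obtained by cutting $Y_{j-1}$ along $\Sigma$ and inserting $\{0\leq z_j\leq g\}$. Then $Y_j=Y(f)$ for $f=s-z_1-\cdots-z_{j-1}$. Near a point of $\Sigma$, choose $u$ with $x_u>c$. Translation along $e_j-e_u$ identifies $Y_{j-1}$ locally with $\Sigma\times\R$. Partition $f=\sum f_\nu$ subordinately to these neighbourhoods. The positive half of such a neighbourhood is intact in every $Y(g)$, so $Y(g+f_\nu)$ arises from $Y(g)$ by a move.

\smallskip
\emph{Step 2: $|K|$ is connected with $|K'|$, if $K'$ is the stellar subdivision of $K$ at a face $\tau$.} Write $\tau=\{a\}\cup\tau_0$ with $|\tau_0|=j\geq1$, and put $\lambda=\partial\tau_0*\lk\tau$. On the closed star of $\tau$, let $y$ be the least coordinate indexed by $\tau_0$. Obtain $b\in C(\lambda)$ by omitting $x_a$ and subtracting $y$ from the coordinates in $\tau_0$. The star becomes
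\[
\{(b,y)\mid y\geq0,\ |b|+jy\leq1\}.
\]
For $g\geq0$ supported in $\{|b|\leq1\}$, let $X(g)$ be obtained by inserting $\{-g(b)\leq y\leq0\}$ under the bottom of the star. Then $|K'|=X(f)$ for $f=(1-|b|)^+$: the inserted piece is the join of $\lambda$ with the edge from $a$ to the new vertex.

Partition $f=f_0+\sum_wf_w$, with $f_0$ supported in $\{|b|<1\}$ and $f_w$ supported in $\{b_w>0\}$, where $w$ ranges over the vertices of $\lambda$. For $0\leq y\leq\epsilon$, use the box $(b,y)\mapsto(b,y)$ for $f_0$, and the box
\[
(b,y)\mapsto(b-(j+1)ye_w,\ y)
\]
for $f_w$. Stretching these boxes in $X(g)$ gives $X(g+f_0)$ and $X(g+f_w)$. For $y>0$ they lie in the open star, and their formul\ae\ define open embeddings nearby. After sliding, these stretches are therefore moves.

\smallskip
\emph{Step 3.} By Lemma \ref{l:alt} and Step 1, $X$ is connected with a polyhedron whose constants are rational. Lemma \ref{l:alt} for $\Gamma=\Q$ presents the latter with one colour, and Step 1 connects it with some $|K|$. Similarly $Y$ is connected with some $|L|$. The complexes $K$ and $L$ have isomorphic subdivisions, compatibly with labels. By the Alexander--Newman theorem, a subdivision of a complex is related to that complex by stellar subdivisions and their inverses. These respect labels, since the proof \cite[\S4]{lickorish} stars the subdivided simplices one at a time, by operations internal to each. Step 2 completes the proof.
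\end{proof}

\section{The group of profiles.}\label{s:profiles}

A \emph{profile} is a compactly supported function $f\geq0$ on $\R^n$. Write $f\equiv g$ if $f=\sum f_\nu$ and $g=\sum f_\nu\circ\theta_\nu^{-1}$, where the $f_\nu$ are profiles and each $\theta_\nu$ is an open embedding of a neighbourhood of $\supp f_\nu$ into $\R^n$. By common refinement, $\equiv$ is a congruence. Let $\mathcal M_n$ be the quotient monoid and $\G_n$ its Grothendieck group. Every compactly supported function $f$ has a class $[f]\in\G_n$. By partitioning, so does a compactly supported function $F$ on any $n$-manifold $\Sigma$ without boundary; we write $[\Sigma,F]$.

For a profile $f$, put $E(f)=E(\{(b,y)\mid0<y\leq f(b)\})$. After specialisation this is the sum of $f$ over the lattice points. Hence $E$ induces a homomorphism on $\G_n$. We shall show that it is an isomorphism onto $\EE_{n+1}$. For $n=0$ both groups are $\Gamma$, so we assume $n\geq1$.

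Our first argument is patterned on McMullen's polynomiality of translation-invariant valuations \cite{mcmullen}.

\begin{lem}\label{l:torsion}
The group $\G_n$ is torsion-free.
\end{lem}
\begin{proof}
For rational $N>0$, the dilation $D_Nf(x)=Nf(x/N)$ induces an automorphism of $\G_n$. By inclusion--exclusion and the Brianchon--Gram identity \cite{br}, we can write $f=\sum_\nu\ell_\nu1_{v_\nu+C_\nu}$, with $\ell_\nu$ affine, $v_\nu\in\Gamma^n$, and $C_\nu$ a polyhedral cone. Let $\tau_\nu$ be translation by $v_\nu$, and let $\ell_\nu^0$ be the linear part of $\ell_\nu$. For integers $N\geq0$ put
\[
g_N=\sum_\nu\tau_\nu^N\bigl((\ell^0_\nu+N\ell_\nu(v_\nu))1_{C_\nu}\bigr).
\]
Then $g_N=D_Nf$ for $N\geq1$. The sequence is annihilated by $\prod_\nu(T-\tau_\nu)^2$, where $T$ shifts the index. Hence $g_0$ is an integer combination of translates of $g_1,g_2,\ldots$, and has compact support. Being positively homogeneous of degree one, it is zero.

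Translations act trivially on $\G_n$, so some $(T-1)^d$ annihilates the sequence $[g_N]$. Therefore $[g_N]=\sum_{0<j<d}\binom Njc_j$, where each $c_j$ is an integer combination of $[g_1],\ldots,[g_j]$. If $m[f]=0$ with $m>0$, then $mc_j=0$ for all $j$. For $N=m\cdot d!$ these binomial coefficients are divisible by $m$. Thus $D_N[f]=0$, and $[f]=0$.
\end{proof}

We may now compute in $\G_n\otimes\Q$. Let $D\Sigma$ denote the double of a manifold with boundary. Part (1) of the next lemma is the doubling relation familiar from cutting and pasting of manifolds \cite{kkno}.

\begin{lem}\label{l:double}
Let $\Sigma$ be the union of two $n$-manifolds $\Sigma_1,\Sigma_2$ along their common boundary $Y$, and let $F\geq0$ have compact support on $\Sigma$.
\begin{enumerate}
\item[\textup{(1)}] $2[\Sigma,F]=[D\Sigma_1,F]+[D\Sigma_2,F]$.
\item[\textup{(2)}] For $g\geq0$ on $Y$, obtain $\Sigma'$ by inserting $\{0\leq y\leq g\}$ between $\Sigma_1$ and $\Sigma_2$, and extend $F$ to $F'$ constantly along the new fibres. Then $[\Sigma',F']-[\Sigma,F]=[Y\times\R,B(F|_Y,g)]$, where
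\[
B(p,q)(y)=y^+-(y-p)^+-(y-q)^++(y-p-q)^+=B(q,p)(y).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Near a point of $Y$, take half-space charts of $\Sigma_1$ and $\Sigma_2$. Compose the second with a map $\theta\times\mathrm{id}$ so that they agree on $Y$. Together they give a chart with coordinates $(x,y)$ in which $Y=\{y=0\}$.

We have $B(p+p',q)(y)=B(p,q)(y)+B(p',q)(y-p)$, and the shear $y\mapsto y-p(x)$ is an isomorphism. So the class of $B$ is additive in each argument, and both assertions are additive in $F$. Both are clear if $\supp F$ misses $Y$. We may therefore work in a chart as above, regarded as a subset of $V\times\R$ with $V$ open in $Y$.

Assertion (1) follows from $F(x,y)+F(x,-y)=F(x,|y|)+F(x,-|y|)$. For (2), put $p=F|_Y$ and $F_0=(p-|y|)^+$. The function $F-F_0$ vanishes on $Y$, so it is the sum of two functions supported on the two sides. The insertion only shears one of them, and contributes nothing. Up to a shear, $F_0$ is $B(p,p)$ and $F_0'$ is $B(p,p+g)$. Their classes differ by that of $B(p,g)$.
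\end{proof}

Fix $\Q$-independent positive $t_1,\ldots,t_r\in\Gamma$, and write $t_i$ for $\hat t_i$ inside polynomials. Put $m=n+r-1$. Spheres and balls below are combinatorial. For a colour $i$ and a coloured $(m-1)$-sphere $\lambda$, take two new vertices $a,a'$ of colour $i$ and put
\[
\Phi_i(\lambda)=[X_t(\{a,a'\}*\lambda),x_a],\qquad P_i(\lambda)=E(\Phi_i(\lambda)).
\]
Here $\{a,a'\}$ denotes a $0$-sphere. By (\ref{e:local}), the polyhedron in question is a closed $n$-manifold. Summing $x_a$ over its cells gives
\begin{equation}\label{e:hat}
P_i(\lambda)=\sum_\sigma\binom{t_i}{\sigma_i+1}\prod_{l\neq i}\binom{t_l-1}{\sigma_l-1},
\end{equation}
where $\sigma$ ranges over the faces of $\lambda$, the empty one included, that contain every colour $l\neq i$.

Let $M_i$ be the span of the monomials in $\EE_{n+1}\cap\Q[t_1,\ldots,t_r]$ that are divisible by $t_i$. Then $P_i(\lambda)\in M_i$. The degree and the divisibility are read off from (\ref{e:hat}). The parity follows from Lemma \ref{l:recip}, because $P_i(\lambda)$ is the difference of the polynomials of two closed $(n+1)$-manifolds: the circle bundles over $X_t(\{a,a'\}*\lambda)$ with fibres $\R/(1+x_a)\Z$ and $\R/\Z$. Let $V_i\subseteq M_i$ be the span of all the $P_i(\lambda)$.

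\begin{lem}\label{l:hats}
There is a linear map $J_i\colon V_i\to\G_n\otimes\Q$ with $J_i(P_i(\lambda))=\Phi_i(\lambda)$ for all $\lambda$.
\end{lem}
\begin{proof}
For a coloured $(m-1)$-ball $\beta$, put $\Phi_i(\beta)=\frac12[DX_t(\{a,a'\}*\beta),x_a]$. For disjoint coloured sets $A,B$ with $|A|+|B|=m+1$, put
\[
\varepsilon(A,B)=\Phi_i(\partial A*B)-\Phi_i(A*\partial B)=-\varepsilon(B,A).
\]
Here $\partial\emptyset$ is the void complex, and a join with it has class zero. By Lemma \ref{l:double}(1), the bistellar operation that replaces $A*\partial B$ by $\partial A*B$ in a sphere adds $\varepsilon(A,B)$ to $\Phi_i$. We regard $B=\emptyset$ as the creation of the sphere $\partial A$.

For $|A|+|B|=m$ and two further vertices $u,v$, we claim that
\begin{equation}\label{e:four}
\varepsilon(Au,B)+\varepsilon(A,Bv)=\varepsilon(Av,B)+\varepsilon(A,Bu).
\end{equation}
If $A$ and $B$ are non-empty, start with the sphere $\partial(Aw)*\partial B*\partial(uv)$, where $w$ is new. The two operations on the left, performed in order, replace $A*\partial B*\partial(uv)$ by $\partial A*B*\partial(uv)$. So do the two on the right. If $B=\emptyset$, both sides create $\partial A*\partial(uv)$. The case $A=\emptyset$ follows by antisymmetry.

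Take variables $z_l,z'_l$ for each colour, and regard $(A,B)$ as the monomial $z'^Az^B$. The relations (\ref{e:four}) span the part of degree $m+1$ of the ideal which identifies all the differences $z'_l-z_l$. Setting their common value equal to $1$, we obtain a linear map $\varepsilon$ on the polynomials in $z$ of degree at most $m+1$, such that
\[
\varepsilon\bigl((1+z)^Az^B\bigr)=\varepsilon(A,B).
\]
Let $H(\lambda)=\sum_{\sigma\in\lambda}z^\sigma$. A bistellar operation adds $(1+z)^Az^B-(1+z)^Bz^A$ to $H$. By Pachner's theorem \cite{pachner,lickorish}, every sphere is obtained from the boundary of a simplex by such operations. Hence
\[
2\Phi_i(\lambda)=\varepsilon(H(\lambda)).
\]
If a colour $l\neq i$ is absent from $A\cup B$, the polyhedra defining $\varepsilon(A,B)$ are empty. So $\varepsilon$ kills every monomial that omits some $z_l$ with $l\neq i$. The remaining coefficients of $H(\lambda)$ are linear functions of $P_i(\lambda)$, since the distinct products in (\ref{e:hat}) are linearly independent.
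\end{proof}

\begin{lem}\label{l:agree}
For $i\neq j$, the space $M_i\cap M_j$ lies in $V_i\cap V_j$, and $J_i=J_j$ on it.
\end{lem}
\begin{proof}
Let $\mu$ be a coloured $(m-3)$-sphere. Take $a,a'$ of colour $i$ and $b,b',c,c'$ of colour $j$. Put
\[
Y=X_t(\{a,a'\}*\{b,b'\}*\mu),\qquad \lambda=\{b,b'\}*\{c,c'\}*\mu .
\]
Obtain $\lambda'$ by replacing the $4$-cycle $\{b,b'\}*\{c,c'\}$ with a $5$-cycle, splitting $b$ into an edge. This inserts $\{0\leq y\leq x_b\}$ along $Y$ in $X_t(\{a,a'\}*\lambda)$. By Lemma \ref{l:double}(2),
\[
\Phi_i(\lambda')-\Phi_i(\lambda)=[Y\times\R,B(x_a,x_b)].
\]
The right-hand side is symmetric in $i$ and $j$. Its polynomial $Q(\mu)$ is the sum of $x_ax_b$ over $Y$. Thus $Q(\mu)\in V_i\cap V_j$, and $J_i$ and $J_j$ agree on it. It remains to show that the $Q(\mu)$ span $M_i\cap M_j$.

For $d\geq1$ and a $(d-2)$-sphere $\nu$, put $p_\nu(t)=\sum_{\sigma\in\nu}\binom{t}{|\sigma|+1}$. This is (\ref{e:hat}) for one colour, so it is a combination of those powers $t^d,t^{d-2},\ldots$ that have positive exponent. There are $\lceil d/2\rceil$ such powers. The face vectors of $(d-2)$-spheres, with the empty face counted, span a space of this same dimension \cite[\S9.2]{grunbaum}. So the $p_\nu$ span all these powers. Moreover, $p_\nu(t+1)-2p_\nu(t)+p_\nu(t-1)$ is the Ehrhart polynomial $q_\nu(t)$ of $|\nu|$. Hence, for $d\geq0$, the polynomials $q_\nu$ of $d$-spheres span all of $t^d,t^{d-2},\ldots$ with non-negative exponent.

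Given a monomial $t^\alpha\in M_i\cap M_j$, choose $d_l\geq\alpha_l$ with $d_l\equiv\alpha_l\pmod2$ and $\sum d_l=n+1$. Let $\mu$ be a join of spheres $\mu_l$ of colour $l$, of dimension $d_l-2$ for $l=i,j$ and $d_l$ otherwise. Then
\[
Q(\mu)=p_{\mu_i}(t_i)\,p_{\mu_j}(t_j)\prod_{l\neq i,j}q_{\mu_l}(t_l),
\]
and the span of these products contains $t^\alpha$.
\end{proof}

\begin{lem}\label{l:group}
The homomorphism $E\colon\G_n\to\EE_{n+1}$ is an isomorphism.
\end{lem}
\begin{proof}
Let $f$ have compact support. Apply Lemma \ref{l:alt} to $f$ on a cube whose interior contains $\supp f$. Then $f$ is an integer combination of the coordinates $x_a$ of $X_t(K)$. Only generators $a$ off the lateral faces of $Z$ occur, since $f^s$ vanishes on the boundary of the cube $X^s$.

Let such an $a$ have colour $i$ and link $\lambda$. The tangent cone of $Z$ at $a$ is $\{s_l\geq0\text{ for }l\neq i\}$, and the triangulation identifies it with $\R a\times C(\lambda)$. So $\lambda$ is a sphere if $r=1$. If $r>1$ it is a ball, each of whose boundary faces omits a colour $l\neq i$. In that case complete $\lambda$ to a sphere by coning its boundary with a vertex of colour $i$; this creates no cells.

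The fibre of the tangent cone over $t$ is $\R^n$. As in (\ref{e:local}), the linear coordinate along $a$ divides it into two manifolds with common boundary. One is $X_t(a*\lambda)$, and the profile $x_a$ vanishes on the other. By Lemma \ref{l:double}(1), both $[x_a]$ and $\Phi_i(\lambda)$ equal $\frac12[DX_t(a*\lambda),x_a]$.

Consequently $E(f)=\sum v_i$ and $[f]=\sum J_i(v_i)$, for suitable $v_i\in V_i$. In particular $E(f)\in\EE_{n+1}$. Suppose $E(f)=0$. Every monomial occurring in some $v_i$ then occurs in another $v_j$. By Lemma \ref{l:agree}, all the relevant maps $J_i$ are defined on that monomial and agree there. So $[f]=0$ in $\G_n\otimes\Q$, and therefore in $\G_n$ by Lemma \ref{l:torsion}.

For surjectivity, let $\gamma_1,\ldots,\gamma_j\in\Gamma$ be positive, with $j\geq1$ and $n+1-j$ even and non-negative. Let $\Sigma$ be the product of circles of lengths $\gamma_1,\ldots,\gamma_{j-1}$ and a sphere of dimension $n+1-j$. The sphere has Euler characteristic $2$. Thus $E([\Sigma,\gamma_j/2])$ is $\hat\gamma_1\cdots\hat\gamma_j$ plus terms of higher degree. Such products generate $\Sym^j\Gamma$ as a group, and downward induction on $j$ finishes the proof.
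\end{proof}

\section{Classification of polyhedra.}\label{s:class}

List the labels as $S_1,S_2,\ldots$ in order of non-decreasing dimension. By Lemma \ref{l:local}, each union $S_1\cup\cdots\cup S_j$ is closed. Write $X\sim_jY$ if $X$ and $Y$ are connected by isomorphisms, by moves whose boxes miss $S_1\cup\cdots\cup S_j$, and by inverses of such moves. Lemma \ref{l:connect} provides $\sim_0$, and the last of these relations is isomorphism.

For the next four lemmas fix $S=S_j$, of dimension $k=n+1\geq1$, and write $\approx$ for $\sim_j$. A chain witnessing $X\approx Y$ identifies a neighbourhood of $S$ in $X$ with one in $Y$.

A \emph{chart} is an open embedding $\phi$ of an open subset of $\R^n\times\R\times C(\lambda)$ into $X$, which takes the core into $S$ and all other points into strata of higher dimension. Its coordinates are $(b,y,c)$. We consider moves along $y$ in a chart, by functions $F(b,c)$. The \emph{trace} of such a move is the profile $F(b,0)$.

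\begin{lem}\label{l:trace}
A move in a chart with trace zero does not change the $\approx$-class. Hence two moves in the same chart, at the same height and with the same trace, give $\approx$-equivalent results.
\end{lem}
\begin{proof}
If $F$ vanishes on the core, then $F\leq M\sum_wc_w$ for some integer $M$. By Lemma \ref{l:elem}(2) we may assume $F\leq Mc_w$ for a single vertex $w$ of $\lambda$. Then $F$ is supported in $\R^n\times\R_{\geq0}e_w\times C(\lk w)$, and $c_w>0$ wherever $F>0$. Say the move is at height $y=0$. Over $\supp F$ consider the bent box
\[
(b,y,c)\mapsto\phi(b,\,y,\,c+y^+e_w),\qquad -\epsilon\leq y\leq\epsilon .
\]
It is an embedding, and it is open over $\{F>0\}$. Slide the stretch from the lower half to $\epsilon/2\leq y\leq\epsilon$. There the box misses the core. It also extends to an open embedding, by allowing slightly negative values of $c_w$. So the stretch is a move that misses $S_1\cup\cdots\cup S_j$.

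For the second assertion, compare each of the two functions with their minimum.
\end{proof}

A \emph{site} for a profile $f$ is a chart $\phi$ defined near $\supp f\times\{0\}\times\{0\}$. The image of this compact set is the \emph{disc} of the site. Let $X[\phi,f]$ be the result of the move at height $0$ by the \emph{thin extension}
\[
F_M(b,c)=(f(b)-M|c|)^+,\qquad M\text{ a large integer}.
\]
By Lemma \ref{l:trace}, its $\approx$-class is independent of $M$. This operation adds $E(f)$ to $E(S)$ and leaves the earlier strata untouched.

\begin{lem}\label{l:action}
The $\approx$-class of $X[\phi,f]$ depends only on the $\approx$-class of $X$ and on the class $\alpha\in\mathcal M_n$ of $f$. This defines an action $(X,\alpha)\mapsto X+\alpha$ of $\mathcal M_n$ on $\approx$-classes.
\end{lem}
\begin{proof}
Fix a connected open set $\Omega\subseteq S$ and a point $b_0\in\R^n$. Consider the charts that send $(b_0,0,0)$ into $\Omega$. Call two of them \emph{linked} if $b_0$ has a neighbourhood $V$ with the following property: $X'[\phi,f]\approx X'[\psi,f]$ for all profiles $f$ supported in $V$, and all $X'$ that share a neighbourhood of $\Omega$ with $X$. This is an equivalence relation. We claim that it has only one class.

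A chart $\phi$ is linked with its composite with each of the following maps.
\begin{enumerate}
\item[\textit{a})] $(b,y,c)\mapsto(b,\pm y+G(b,c),c)$, provided that $\phi$ sends the vertical segment from $(b_0,0,0)$ to $(b_0,G(b_0,0),0)$ into $\Omega$. This is sliding.
\item[\textit{b})] $(b,y,c)\mapsto(b+yu,y,c)$, for $u\in\Z^n$. Slide along the bent box $\phi(b+y^+u,y,c)$.
\item[\textit{c})] $(b,y,c)\mapsto(b+G(c),y,\theta(c))$, where $G(0)=0$ and $\theta$ is an isomorphism of germs of cones at their apexes. This follows from Lemma \ref{l:trace}.
\end{enumerate}
Write $x=(b,y)$. By \textit{a}) and \textit{b}) we may translate by small multiples, with coefficients in $\Gamma$, of the vectors $(u,1)$, and these vectors generate $\Z^k$. The linear maps occurring in \textit{a}) and \textit{b}) generate $GL_k(\Z)$. Let $\chi$ be a chart whose core is connected and is sent into $\Omega$. It follows that all composites of $\chi$ with maps
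\begin{equation}\label{e:generic}
(x,c)\mapsto(Ax+v+G(c),\theta(c)),\qquad A\in GL_k(\Z),\ v\in\Gamma^k,\ G(0)=0,
\end{equation}
that take $(b_0,0,0)$ into the domain of $\chi$ lie in one class.

Now take two such charts that overlap on $S$. Subdivide the domain of the transition map, compatibly with the core, into convex pieces on which it is affine. Near an interior point of a $k$-dimensional cell of the core, all pieces contain that cell, so the transition has the form (\ref{e:generic}). Some translation in $\Gamma^k$ takes $(b_0,0)$ to such a point. The two charts therefore determine the same class. Since $\Omega$ is connected, the claim follows.

If $k=1$, then $\R^n$ is a point, and the claim with $\Omega=S$ already gives independence of the site.

Let $k\geq2$, and let $\phi,\psi$ be sites for $f\equiv g$. Suppose first that their discs are disjoint, and let $\Omega$ be the complement of the discs in $S$. It is connected, because removing a compact subset of $V\times\{0\}$ does not disconnect $V\times(-\epsilon,\epsilon)$, for $V\subseteq\R^n$ open and connected. Write $f=\sum f_\nu$ and $g=\sum g_\nu$, with $g_\nu=f_\nu\circ\theta_\nu^{-1}$. For small $\epsilon>0$ the charts
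\[
\phi(b,y+\epsilon,c)\quad\text{and}\quad\psi(\theta_\nu(b),y+\epsilon,c)
\]
are linked at every point of $\supp f_\nu$. By compactness we may refine the partition so that each $f_\nu$ is supported in one of the resulting neighbourhoods $V$. Thin insertions at height $0$ in $\phi$ and $\psi$ leave a neighbourhood of $\Omega$ intact. So, with the other summands in place, we can slide $f_\nu$ to height $\epsilon$, transfer it to $\psi$, and slide it down again. Doing this for each $\nu$ in turn gives $X[\phi,f]\approx X[\psi,g]$.

Every profile is equivalent to one with arbitrarily small support: partition it finely and translate the summands into one small ball. So every class has a site, and there is one whose disc misses two given discs. Comparison with that site removes the assumption of disjointness.

Finally, let $k\geq1$. A thin enough move at a site is disjoint from any given box that misses $S$. It thus commutes with the moves defining $\approx$. The identity $(X+\alpha)+\beta\approx X+(\alpha+\beta)$ follows by using a single chart for both classes.
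\end{proof}

A \emph{lens} with profile $f$ in a polyhedron $W$ is a chart defined near
\[
\{(b,y,0)\mid b\in\supp f,\ 0\leq y\leq f(b)\}.
\]
We denote it by its image $\Lambda\subseteq S$, whose volume is $\int f$. Let $W/\Lambda$ be obtained by shortening the fibres of the chart by $F_M$, for large $M$. Then $W\approx W/\Lambda+f$.

By Lemma \ref{l:trace}, the $\approx$-class of $W/\Lambda$ is independent of $M$. A chain witnessing $W\approx W'$ carries $\Lambda$ to a lens in $W'$, and taking $M$ large gives $W/\Lambda\approx W'/\Lambda$. Also, $X[\phi,f]$ contains a lens with profile $f$ whose removal gives back $X$. The same notation applies to finite families of disjoint lenses, whose class in $\mathcal M_n$ is the sum of their profiles.

Call a profile \emph{$\delta$-small} if it is bounded above by a tent of height $\delta$. Every profile is a sum of $\delta$-small ones.

\begin{lem}\label{l:pack}
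If $f$ is $\delta$-small, then every open subset of $S$ of volume greater than $(15\delta)^k$ contains a finite family of disjoint lenses whose class is that of $f$.
\end{lem}
\begin{proof}
Let $\eta=\delta/N$ for a positive integer $N$. At each point, some tent of height $\eta$ centred in $\eta\Z^n$ has value at least $\eta/2$. So $f$ is bounded by a sum of at most $2N(2N+3)^n\leq(5N)^k$ such tents. By Lemma \ref{l:elem}(2) it is a sum of that many $\eta$-small profiles. After translation, the lens of each fits in any open $k$-cube of side $3\eta$ parallel to the axes.

That many cubes have total volume at most $(15\delta)^k$, independently of $N$. Choose finitely many disjoint rectangular regions in charts, inside the given open set, whose total volume exceeds $(15\delta)^k$. For large $N$ they contain enough disjoint cubes.
\end{proof}

\begin{lem}\label{l:cancel}
If $X+\alpha\approx Y+\alpha$, then $X\approx Y$.
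\end{lem}
\begin{proof}
Choose $\delta$ so that $(17\delta)^k$ is less than the volume of $S$ in $X$. Adding profiles only increases this volume. We may therefore cancel $\delta$-small summands one at a time, and assume that $\alpha$ is the class of a $\delta$-small profile $f$.

Let $W=X[\phi,f]$, after replacing $f$ if necessary by an equivalent profile that has a site. By hypothesis $W$ contains two lenses $\Lambda,\Lambda'$ of class $\alpha$ such that $W/\Lambda\approx X$ and $W/\Lambda'\approx Y$. They may overlap in any manner. Their complement in $S$, however, has volume greater than
\[
(17\delta)^k-\int f\ \geq\ (17\delta)^k-(2\delta)^k\ \geq\ (15\delta)^k .
\]
By Lemma \ref{l:pack} it contains a family $\Lambda''$ of class $\alpha$. Since $\Lambda$ and $\Lambda''$ are disjoint, we can remove both. Lemma \ref{l:action} gives
\[
W/\Lambda\ \approx\ (W/\Lambda/\Lambda'')+\alpha\ \approx\ W/\Lambda''.
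\]
In the same way $W/\Lambda'\approx W/\Lambda''$.
\end{proof}

\begin{thmI}
Let $\Gamma$ be a $\Q$-vector space with $\Q\subseteq\Gamma\subseteq\R$. For polyhedra $X$ and $Y$ with constants in $\Gamma$, the following are equivalent.
\begin{enumerate}
\item[i\textup{)}] $X$ and $Y$ are isomorphic.
\item[ii\textup{)}] There is a PL homeomorphism $h\colon X\to Y$ such that each stratum $S$ of $X$ is equidecomposable with $h(S)$.
\item[iii\textup{)}] There is a PL homeomorphism $h\colon X\to Y$ such that $E^+(S)=E^+(h(S))$ for each stratum $S$ of $X$.
\end{enumerate}
Furthermore, given $X$, choose for each stratum $S$ of positive dimension any $p_S\in\EE_{\dim S}$ with $\vol p_S>0$. Then there are a polyhedron $Y$ and a PL homeomorphism $h\colon X\to Y$ with $E^+(h(S))=p_S$ for all these $S$.
\end{thmI}
\begin{proof}
\textit{i}) $\Rightarrow$ \textit{ii}). Intersect the affine pieces of an isomorphism with the strata.

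\smallskip
\textit{ii}) $\Rightarrow$ \textit{iii}). The polynomial $E$ is additive and invariant.

\smallskip
\textit{iii}) $\Rightarrow$ \textit{i}). Label the strata of $Y$ by means of $h$. By Lemma \ref{l:recip}, corresponding strata have the same polynomial $E$. By Lemma \ref{l:connect}, $X\sim_0Y$. Assume $X\sim_{j-1}Y$; we prove $X\sim_jY$. No move meets a stratum of dimension zero, so suppose that $S=S_j$ has dimension $n+1\geq1$.

Consider a move that misses $S_1\cup\cdots\cup S_{j-1}$, given by an open embedding of $U\times I$. Apply Lemma \ref{l:local} to $U$ and partition the stretching function. The move becomes a sequence of moves, each of which either misses $S$ as well or takes place in a chart for $S$. By Lemmas \ref{l:trace} and \ref{l:action}, the chain from $X$ to $Y$ thus yields
\[
X+\alpha\approx Y+\beta\qquad\text{for some }\alpha,\beta\in\mathcal M_n .
\]
The polynomial of $S$ is the same in $X$ and $Y$, and $\approx$ preserves it. Hence $E(\alpha)=E(\beta)$. By Lemma \ref{l:group}, $\alpha+\gamma=\beta+\gamma$ for some $\gamma\in\mathcal M_n$. Adding $\gamma$ and applying Lemma \ref{l:cancel}, we obtain $X\approx Y$, as required. After the last stratum no moves remain, so $X\cong Y$.

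\smallskip
For the final assertion, treat the strata in order. When $S$ is reached, Lemma \ref{l:group} gives profiles $f,g$ with $p_S-E^+(S)=E(f)-E(g)$. Add $f$. Choose $\delta$ with $(15\delta)^k<\vol p_S$, write $g$ as a sum of $\delta$-small profiles, and remove these one at a time by Lemma \ref{l:pack}. This is possible because the volume of $S$ never falls below $\vol p_S$. Neither the PL type nor the earlier strata are affected.
\end{proof}

\begin{cor}\label{c:ball}
Two polyhedra that are PL balls, in particular two convex polytopes with rational slopes and constants in $\Gamma$, are isomorphic if, and only if, they have the same symbolic Ehrhart polynomial. The same holds for two PL homeomorphic closed connected manifolds.
\end{cor}
\begin{proof}
The degree of $E$ is the dimension $k$. The strata of a ball $X$ are its interior and the components of its boundary. The formula in the proof of Lemma \ref{l:recip} gives $E(\operatorname{int}X)^*=(-1)^kE(X)$, so $E(X)$ determines the polynomials of the strata. A closed connected manifold has a single stratum.
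\end{proof}

For example, the torus $\R/a\Z\times\R/b\Z$ has polynomial $\hat a\hat b$. With $\Gamma=\R$, the tori with sides $(1,\sqrt2)$ and $(\frac12,2\sqrt2)$ are isomorphic. Those with sides $(1,2)$ and $(\sqrt2,\sqrt2)$ are not, although their areas agree. This obstruction is of the kind that Dehn found for dissections of rectangles \cite{dehn}.

\section{\textit{Intermezzo}: \luk{} logic with truth constants.}

Let $\mathscr L_\Gamma$ be \luk{} propositional logic with a constant for each element of $\Gamma\cap[0,1]$. Negation and implication are evaluated as $1-x$ and $\min\{1,1-x+y\}$, and each constant denotes itself. We use semantic consequence throughout. A theory $\Theta$ in the variables $X_1,\ldots,X_n$ is \emph{finitely axiomatisable} if it consists of the consequences of one formula. Its models form a set $\mathrm{Mod}\,\Theta\subseteq[0,1]^n$.

\begin{defn}
Theories $\Theta$ and $\Theta'$, in variables $X_i$ and $X'_j$, are \emph{mutually translatable} if there are substitutions $\sigma$ and $\sigma'$ such that $\sigma\Theta\subseteq\Theta'$ and $\sigma'\Theta'\subseteq\Theta$, each $X_i\leftrightarrow\sigma'\sigma X_i$ belongs to $\Theta$, and each $X'_j\leftrightarrow\sigma\sigma'X'_j$ belongs to $\Theta'$.
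\end{defn}

Equivalently, their Lindenbaum algebras are isomorphic by a map fixing the constants. The next lemma is the version with constants of a standard duality \cite{ms}.

\begin{lem}\label{l:dual}
The sets of models of finitely axiomatisable theories in $n$ variables are exactly the polyhedra in $[0,1]^n$, and every polyhedron is isomorphic to such a set for some $n$. Two such theories are mutually translatable if, and only if, their polyhedra of models are isomorphic.
\end{lem}
\begin{proof}
Formul\ae\ evaluate to functions $[0,1]^n\to[0,1]$ in the sense of Section \ref{s:poly}. Conversely, every such function is a maximum of minima of its affine pieces, truncated to $[0,1]$. Write the constant term of a piece as an integer plus $\gamma\in\Gamma\cap[0,1]$. Treating $\gamma$ as an extra variable, McNaughton's theorem \cite{cignoli} gives a formula for the truncated piece. So every such function comes from a formula.

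By Lemma \ref{l:elem}(1), every polyhedron in the cube is therefore a set of models, and every map between two of them is induced by a substitution. The conditions in the definition say exactly that the two induced maps are mutually inverse. Finally, a polyhedron embeds in a cube if each coordinate $x$ is replaced by finitely many truncations $\min\{1,(x-j)^+\}$, with $j\in\Z$.
\end{proof}

\section{The logical content of a family of fuzzy sets.}\label{s:content}

Define the \emph{type} of a finitely axiomatisable theory to be its polyhedron of models, with each stratum $S$ labelled by $E^+(S)$, taken up to PL homeomorphisms that preserve these labels.

\begin{thmII}
Let $\Gamma$ be a $\Q$-vector space with $\Q\subseteq\Gamma\subseteq\R$. For finitely axiomatisable theories $\Theta,\Theta'$ of $\mathscr L_\Gamma$ in finitely many variables, the following are equivalent.
\begin{enumerate}
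\item[i\textup{)}] $\Theta$ and $\Theta'$ are mutually translatable.
\item[ii\textup{)}] $\Theta$ and $\Theta'$ have the same type.
\end{enumerate}
The types that occur are exactly the compact PL spaces in which each stratum of dimension $k>0$ is labelled by an arbitrary element of $\EE_k$ of positive volume.
\end{thmII}
\begin{proof}
Combine Lemma \ref{l:dual} with Theorem I. For the last assertion, note that every compact PL space is PL homeomorphic to some $|K|$.
\end{proof}

For a family $P$ of continuous fuzzy sets, the models of $\Theta_P$ form the range of $T_P=(f_1,\ldots,f_n)$. Indeed, this range is compact, and a tent separates it from any other point. Theorem II thus applies whenever the range is a polyhedron. This includes all piecewise linear families with rational data, in any number of observables, whether or not they are Ruspini partitions or separate points.

Recall from \cite{cdm} that a \emph{triangular basis} on $[0,1]^m$ consists of the hat functions of a triangulation of the cube.

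\begin{cor}
Two triangular bases on $[0,1]^m$ have mutually translatable theories in $\mathscr L_\Gamma$ if, and only if, for each $j$ they have the same number of $j$-element subfamilies whose members are simultaneously positive at some point.
\end{cor}
\begin{proof}
The range of $T_P$ is the PL ball $|K|$, where $K$ is the triangulation. The subfamilies in question are the faces of $K$. If $N_j$ of them have $j$ elements, then $E(|K|)=\sum_{j\geq1}N_j\binom{\hat1-1}{j-1}$, which determines the $N_j$. Apply Corollary \ref{c:ball} and Lemma \ref{l:dual}.
\end{proof}

\section{Epilogue.}

For $\Gamma=\Q$, an isomorphism involves finitely many rational constants, whose denominators can be cleared. Theorem I then says when two arbitrary rational polyhedra $X,Y$ have $\Z$-homeomorphic dilates $NX,NY$. It does not classify theories in \luk{} logic without constants, where the condition is necessary but not sufficient: the points $0$ and $\frac12$ have the same type, and no $\Z$-homeomorphism relates them. Our proof uses arbitrarily small translations throughout.

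Nor does Theorem II provide a decision procedure, since it contains the problem of PL homeomorphism. It does separate the topological part of the logical content from the arithmetical part, and it determines the latter. Over the rationals, a stratum of dimension $k$ carries exactly $\lceil k/2\rceil$ rational parameters, the leading one positive. For the pseudo-triangular bases in one observable studied in \cite{cdm} there is just one, the length $n-1$ of the path traced by $T_P$.

\end{document}
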